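\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\begin{document}

\title{Near-Optimal Confidence Intervals for Stopped Random Walks in Online Advertising by Randomized Budget-Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a change to an ad auction affects a publisher's expected revenue over $k$ periods, when $d$ users react to the ads they see and bids depend on remaining budgets.
Yu (2026) proposed an asymptotic interval for this effect from a budget-splitting experiment. Its width contains unobserved bias terms, because a split market is not a faithful copy of the full market.
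We remove these terms by drawing the split fraction uniformly at random and replaying each arm on nested subsets of its users.
The resulting interval is computed from the data and is valid for all $d$ and $k$, without stationarity, ergodicity, or continuity of the bids.
Under a two-time-scale condition, its expected length is $\sqrt{dk}$ up to logarithmic factors, and no experiment has a better rate.
Under the same condition, every fixed split needs length $k\sqrt d$ up to a logarithmic factor, and every switchback between periods needs length $d\sqrt k$, whatever the estimator.
\end{abstract}

\section{Introduction}

Before raising a reserve price, a publisher wants to know how much revenue the change would bring over the coming months. An ordinary A/B test does not answer this question, since treated and untreated users draw on the same advertiser budgets. Budget-splitting \cite{linkedin} separates the two groups by giving each one its own share of every budget.

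Yu \cite{yu} studies this experiment when the treatment also changes the number of impressions, so that total revenue is a stopped random walk. The main theorem of \cite{yu} assumes time-homogeneous, geometrically ergodic dynamics and states an interval with coverage $1-2\alpha$ as the number of periods grows. The half-width depends on unknown variances. It also depends on the difference between the stationary revenues of the split and full markets, which is neither bounded nor estimated.

\subsection{Bias of a split market}

Half of the users with half of the budget spend more erratically, in relative terms, than the whole market. Bids respond nonlinearly to spending, so the extra noise shifts expected revenue. With $d$ users, the shift can be of order $\sqrt d$ per period, and it can have the same sign in every period. Over $k$ periods it then grows like $k\sqrt d$, while the sampling noise grows like $\sqrt{dk}$. A longer experiment does not average it out.

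\subsection{Random split fraction}

A switchback experiment avoids this bias by giving one treatment to the whole market at a time. It then learns nothing about the other treatment in that period, which costs $d\sqrt k$ when traffic varies between periods.

We let the split fraction be uniformly distributed. Nearly even splits compare the two treatments under the same traffic. Uneven splits reveal how revenue changes as an arm approaches full size. These changes become smaller as the arm grows, so it suffices to observe them rarely.

\subsection{Application to ad auctions}

To measure such a change, we need the revenue of two markets of different sizes in the same period. A plain replay of the logs cannot provide it: a smaller market sometimes shows a different ad, and the user's reaction to that ad is never seen. Our replay tracks a box of possible budgets and uses an impression only if the whole box leads to the same ad.

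Section~\ref{sec:model} gives the model, and Section~\ref{sec:in} gives the experiment and its guarantees. Our contributions are the following (see Table~\ref{tab}).
\begin{enumerate}
\item We construct a finite-sample $1-\alpha$ confidence interval for the treatment effect of \cite{yu}. It contains no unknown bias or variance, and it allows nonstationary dynamics, which \cite{yu} leaves open.
\item Under a two-time-scale condition, we show that its expected length is optimal over all experiments, up to logarithmic factors.
\item We determine the best length for the fixed split of \cite{yu}, up to logarithmic factors. It is larger by a factor of about $\sqrt k$, so a change of design is necessary.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Design & Lower bound & Upper bound\\
\midrule
Fixed split & $k\sqrt{d/\log k}$ & $k\sqrt{d\log(dk)}$\\
Switchback & $d\sqrt k$ & \\
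Randomized split & $\sqrt{dk}$ (all designs) & $\sqrt{dk\log\log(dk)}\,\log(dk)$\\
\bottomrule
\end{tabular}
\caption{Orders of worst-case expected length proved in this paper, when Assumption~\ref{as:scale} holds and budgets are renewed every period.}
\label{tab}
\end{table}

\section{Model}\label{sec:model}

There are $d\ge2$ users, $m$ advertisers, $k$ periods, and two treatments $v$ and $w$, such as two reserve prices. We follow the model of \cite{yu}, but let the dynamics vary over time. We also keep concurrent sessions interleaved, so no permutation approximation is involved.

We write $\|\cdot\|$ for the maximum norm, $D(\omega,\rho)$ for the closed ball (box) with center $\omega$ and radius $\rho$, and $|I|$ for the length of an interval $I$. Spaces are standard Borel, the maps in the model are Borel, and probability measures are completed.

\subsection{State-transition dynamics}

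User $i$ has a random seed $\xi_{t,i}$ in period $t$. A map $h_{t,i}$ takes this seed, her treatment, and the displays she has seen during the period. It returns the time and page of her next visit, or ends her activity for the period. A page $x$ includes the time, the user, and any other context used for bidding. Visits are served in chronological order, with ties broken by user index.

Suppose that page $x$ is served when the profile of remaining budgets is $\omega\in\mathbb R^m$. The bidding policies and the auction determine a \emph{display} $a(x,\omega)$ and an \emph{increment} $c(x,\omega)\in\mathbb R^{1+m}$. The display is whatever the user reacts to. It is usually the winning ad, but it may be the entire bid profile. The increment lists the publisher's revenue followed by the changes in the $m$ budgets, including any top-ups. Both maps depend on the treatment, which we omit from the notation.

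At the end of period $t$, expiry and replenishment replace $\omega$ by $g_t(\omega)$. The initial profile $\Omega_0$ is deterministic.

\begin{assumption}[Bounded and independent users]\label{as:basic}
The seeds $\xi_{t,i}$ are independent. Each user makes at most $L\ge2$ visits per period. Increments lie in $[0,B]\times[-B,B]^m$. The profile $\Omega_0$ and all values of the maps $g_t$ lie in $D(0,\bar\Omega)$.
\end{assumption}

We set $G=LB$, which bounds one user's contribution to a period. The maps $h_{t,i}$ and the laws of the seeds are unknown, and they may differ arbitrarily across users and periods. The publisher knows $a$, $c$, $g_t$, $\Omega_0$, and the bounds above.

\begin{remark}[Proxy bidders]
Unlike \cite{yu}, we need to evaluate bids at hypothetical budgets. This is possible when the publisher operates the proxy bidders.
\end{remark}

\subsection{Publisher revenue}

The \emph{full market} under $v$ is the process in which every user receives $v$ in every period. Its \emph{ledger} is the vector in $\mathbb R^{1+m}$ consisting of the revenue so far in the current period and the remaining budgets. Each visit adds its increment to the ledger. We write $S^v$ for the total revenue over $k$ periods. This is the stopped random walk of \cite{yu}: a sum over a random, treatment-dependent number of impressions.

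\subsection{Two time scales}

Coverage will need only Assumption~\ref{as:basic}. To bound the length of the interval, we quantify the idea that a small change in a large budget has little effect on one auction.

\begin{definition}[Ambiguity]
For a page $x$ and a box $D$, let
\[
\chi(x,D)=\begin{cases}
\sup_{\omega,\omega'\in D}\|c(x,\omega)-c(x,\omega')\| & \text{if $a(x,\cdot)$ is constant on $D$,}\\
G&\text{otherwise.}
\end{cases}
\]
Since $2B\le G$, we have $\chi\le G$, and $\chi$ is nondecreasing in $D$.
\end{definition}

In a full market, let $X_{t,n}$ be the page of the $n$th visit of period $t$, and let $\Omega_{t,n}$ be the budgets just before it. Let $\mathcal F_{t,n}$ be generated by all earlier visits and by the existence, time, and user of this visit.

\begin{assumption}[Two time scales]\label{as:scale}
There are $\lambda,\gamma\ge0$ with $\kappa\triangleq\gamma e^{3\lambda L}<1$ such that every $g_t$ is $\gamma$-Lipschitz and, at every visit of either full market,
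\[
\E\big[\chi\big(X_{t,n},D(\Omega_{t,n},\rho)\big)\,\big|\,\mathcal F_{t,n}\big]\le \lambda\rho/d\qquad\text{for all }\rho\ge0.
\]
\end{assumption}

\begin{remark}[Second-price auctions]
Let the display be the winner, and let each bid be $(c_1/d)$-Lipschitz in the budgets. This is the natural scaling when budgets are of order $d$ and bidders pace on the fraction that remains. Suppose that, given $\mathcal F_{t,n}$, the gap between the two largest values among the bids and the reserve price is at most $x$ with probability at most $c_2x$. If the gap exceeds $2c_1\rho/d$, then the winner is constant on the box, and the price varies by at most $2c_1\rho/d$. Hence we can take $\lambda=2c_1(1+c_2G)$. If unspent budgets expire every period, then $\gamma=0$, and every $\lambda$ is allowed.
\end{remark}

\section{Inference}\label{sec:in}

In this section, we define the treatment effect and the experiment. We then construct the confidence interval and state its guarantees.

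\subsection{Expected long-term treatment effect}

As in \cite{yu}, the target is
\[
\Delta\triangleq\E[S^v-S^w].
\]
Fix an integer $M\ge1$ and group the periods into $K=\lceil k/M\rceil$ consecutive \emph{epochs}. Epoch $b$ has $M_b$ periods, where $M_b=M$ except that the last epoch may be shorter. Its revenue in a full market lies in $[0,\Gamma_b]$, with $\Gamma_b=dGM_b$. The \emph{window} of epoch $b$ consists of epochs $b-1$ and $b$, or of epoch $1$ alone if $b=1$.

\subsection{Experimental design: randomized budget-splitting}

All draws below are independent of each other and of the seeds.
\begin{enumerate}
\item Draw $U_0,\dots,U_{K+1}$ uniformly from $\{0,\dots,d\}$ and fair bits $J_0,\dots,J_K$. Set $N_b=U_{b+J_b}$ for $0\le b\le K$.
\item In each period of epoch $b$, put the users in a uniformly random order. The first $N_b$ users form the $v$-arm, and the others form the $w$-arm.
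\item Each arm keeps its own ledger, with initial budgets $\Omega_0$, and computes its bids from that ledger. In an arm of size $n$, each visit adds $d/n$ times its increment to the ledger. Each arm applies $g_t$ at the end of period $t$.
\end{enumerate}
Step 3 is ordinary budget-splitting, written in the units of the full market. The bits $J_b$ make consecutive epochs often share the same size, which lets us handle budgets that carry over. With carry-over, a change of size rescales the leftover of each arm, and the publisher settles the difference with the advertiser.

From now on we describe the $v$-arm. The $w$-arm is treated identically, with the orders reversed and $d-N_b$ in place of $N_b$.

Let $A_{t,s}$ be the first $s$ users in period $t$, and let $Z_b=\min(N_{b-1},N_b)$. The two sizes use the same $U_j$ with probability $1/4$. Hence, for $0\le s\le d$,
\begin{equation}\label{eq:P}
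P_s\triangleq\P(Z_b\ge s)=\frac{p_s+3p_s^2}{4},\qquad p_s=\frac{d+1-s}{d+1}.
\end{equation}
We will use the weights $W_{b,s}=\mathbb I_{[Z_b\ge s]}/P_s$.

\subsection{Replaying an arm}

\begin{definition}[Replay]\label{def:replay}
The replay of epoch $b$ with size $1\le s\le Z_b$ and slack $e\ge0$ maintains a ledger $\hat z=(\hat r,\hat\omega)$ and a radius $\rho$. It starts from $\hat z=(0,\Omega_0)$ and $\rho=0$ if $b=1$, and from $\hat z=0$ and $\rho=\bar\Omega$ otherwise. For each period $t$ of the window, it does the following.
\begin{enumerate}
\item Add $e$ to $\rho$, and mark the users in $A_{t,s}$ as live.
\item Process the visits of live users in order. At a visit with page $x$, let $D=D(\hat\omega,\rho)$. If $a(x,\cdot)$ is constant on $D$, add $(d/s)c(x,\hat\omega)$ to $\hat z$. Otherwise, retire the user for the rest of the period. In both cases, add $(d/s)\chi(x,D)$ to $\rho$.
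\item Record $[\hat r-\rho,\hat r+\rho]$. Replace $\rho$ by $\sup_{\omega\in D(\hat\omega,\rho)}\|g_t(\omega)-g_t(\hat\omega)\|$, and then $\hat z$ by $(0,g_t(\hat\omega))$.
\end{enumerate}
The output $\mathcal R_b(s,e)$ is the sum of the intervals recorded during epoch $b$.
\end{definition}

For a level $\alpha\in(0,1)$, set
\begin{gather*}
\beta=\frac{\alpha}{32d^2k^2},\qquad \ell=\log\frac{2(m+1)Ld^2k}{\beta},\\
e_s=\frac{dG}{s}\sqrt{2\ell\min(s,d-s)},\qquad e_*=4G\sqrt{Md\ell}.
\end{gather*}
Let $I_{b,0}=[0,\Gamma_b]$. For $s\ge1$, let $I_{b,s}$ be the image of $\mathcal R_b(s,e_s)$ under the nearest-point projection onto $I_{b,s-1}$. These intervals are nonempty and nested. We write $I_{b,s}=[I^-_{b,s},I^+_{b,s}]$. We also set
\[
Q_{b,0}=[0,\Gamma_b],\qquad Q_{b,s}=\mathcal R_b(s,e_s+e_*)\cap[0,\Gamma_b].
\]
With high probability, $I_{b,s}$ contains the realized revenue of the full market in epoch $b$, and $Q_{b,s}$ contains the bulk of its distribution.

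The arm is summarized by
\begin{align*}
\hat S^\pm&=\sum_{b=1}^K\Big[I^\pm_{b,0}+\sum_{s=1}^dW_{b,s}\big(I^\pm_{b,s}-I^\pm_{b,s-1}\big)\Big],
\qquad H=\sum_{b=1}^K|Q_{b,Z_b}|^2,\\
V&=\sum_{b=1}^K\sum_{s=0}^{d-1}|I_{b,s}|^2\Big[(W_{b,s+1}-W_{b,s})^2+W_{b,s}^2\Big(\frac{P_s}{P_{s+1}}-1\Big)\Big].
\end{align*}
Terms with $s>Z_b$ have zero weight, so these quantities are computed from the logs.

\subsection{Main result: confidence interval for $\Delta$}\label{sec:main}

Let $\alpha'=\alpha/40$ and $y=G^2dkM$. For each arm, set
\[
\epsilon=3\phi(V)+\sqrt{H\log(1/\alpha')}+G,\qquad
\phi(x)=\sqrt{(x+y)\log\frac{x+y}{y\alpha'^2}}.
\]
With subscripts indicating the arm, our interval is
\[
\mathcal C=\big[\hat S^-_v-\hat S^+_w-\epsilon_v-\epsilon_w,\ \hat S^+_v-\hat S^-_w+\epsilon_v+\epsilon_w\big]\cap[-dGk,dGk].
\]

\begin{theorem}[Finite-sample confidence interval]\label{thm:main}
Suppose that Assumption~\ref{as:basic} holds.
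\begin{enumerate}
\item[(a)] For all $d$, $k$, $M$, and $\alpha\in(0,1)$, we have $\P(\Delta\in\mathcal C)\ge1-\alpha$.
\item[(b)] If Assumption~\ref{as:scale} also holds and $\kappa^M\bar\Omega\le G/\sqrt k$, then
\[
\E|\mathcal C|\le C\,G\sqrt{dk}\,\sqrt{M\ell(M+\ell)\log(\ell/\alpha)},
\]
where $C$ depends only on $\lambda L$ and $\kappa$.
\end{enumerate}
\end{theorem}

\begin{remark}[Choice of $M$]
If $\gamma=0$, we can take $M=1$. Otherwise, $M$ of order $\log(2+k\bar\Omega/G)$ suffices. A poor choice of $M$ can lengthen the interval, but it cannot break coverage.
\end{remark}

\begin{remark}[Random impression counts]
The half-width in \cite{yu} omits the fluctuation of the number of impressions, and the theorem there fails as stated. Let single-page sessions of uniformly drawn users arrive as a Poisson process. Take one advertiser, refunded after each payment, whose constant bid lies strictly between the reserve prices $v>0$ and $w>v$. Revenue per impression is then constant in each arm, so that half-width is zero. Yet the estimator is a multiple of a Poisson count, and it equals $\Delta$ with probability tending to zero. Our interval works with total revenue and therefore includes this source of error.
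\end{remark}

We now show that the rate is optimal and that the two standard designs cannot reach it. Fix distinct reserve prices $v,w\in[0,B/4]$. Let $\mathcal M$ be the class of second-price markets that satisfy Assumptions~\ref{as:basic} and~\ref{as:scale} with $L=m=2$, $\bar\Omega=Bd$, $\lambda=4$, and $\gamma=0$.

An \emph{experiment} assigns every user to $v$ or $w$ at the start of each period, possibly at random and depending on past data. It knows $a$, $c$, and $g_t$, may choose displays and budgets freely, and observes all visits. For $\delta\in(0,1]$, it is \emph{$\delta$-split} if, in every market and with probability at least $19/20$, it gives $w$ to at least $\delta d$ users in all periods. It is a \emph{switchback} if all users share one treatment in each period.

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose that an experiment returns an interval $\mathcal C'$ that contains $\Delta$ with probability at least $9/10$ in every market of $\mathcal M$. Then $\sup_{\mathcal M}\E|\mathcal C'|$ is at least
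\begin{enumerate}
\item[(a)] $B\sqrt{dk}/40$ in all cases;
\item[(b)] $Bd\sqrt k/10$ if the experiment is a switchback;
\item[(c)] $(Bk/120)\sqrt{\delta d/\log(80k)}$ if the experiment is $\delta$-split.
\end{enumerate}
\end{theorem}

The design of \cite{yu} assigns each user to $v$ with probability $q$, once and for all. By the Chernoff bound, it is $\delta$-split with $\delta=(1-q)/2$ whenever $(1-q)d\ge24$. Part (c) shows that reshuffling the users every period would not help. The next result nearly attains this bound on the unchanged design, and replaces the unknown bias terms of \cite{yu} by computable ones.

\begin{proposition}[Fixed split]\label{pr:fixed}
Suppose that Assumption~\ref{as:basic} holds. Run the design of \cite{yu}, with ledgers as in Step 3 above, and condition on the $v$-arm having $s\in\{1,\dots,d-1\}$ users. Replay each arm with all of its users. Then
\[
\sum_bQ^v_{b,s}-\sum_bQ^w_{b,d-s}+[-G,G]
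\]
contains $\Delta$ with probability at least $1-\alpha$. Under the conditions of Theorem~\ref{thm:main}(b), its expected length is at most $C\,Gk\sqrt{d\ell\,(M+d/\min(s,d-s))}$.
\end{proposition}

Finally, suppose that the market mixes but violates Assumption~\ref{as:scale}. Our experiment contains a switchback, so the known burn-in argument \cite{huwager} applies to the same data. Let $\eta_M$ bound, for both treatments and all $b\ge2$, the change in the full market's expected revenue in epoch $b$ when the budgets at the start of its window are replaced by any point of $D(0,\bar\Omega)$.

\begin{proposition}[Ergodic markets]\label{pr:erg}
Let $O^v_b$ and $O^w_b$ be the revenues collected by the two arms in epoch $b$. Under Assumption~\ref{as:basic}, with probability at least $1-\alpha$,
\[
\Big|\sum_b\big(W^v_{b,d}O^v_b-W^w_{b,d}O^w_b\big)-\Delta\Big|\le2K\eta_M+17d(d+1)GM\sqrt{K\log(12/\alpha)}.
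\]
\end{proposition}

If $d$ is fixed and $\eta_M$ decays geometrically, then $M=\lceil\log^2k\rceil$ gives an error of $O(\sqrt k\log k)$, with a bias term that tends to zero.

All proofs are in Appendix~\ref{sec:proof}. For Theorem~\ref{thm:main}, we first show that, with high probability, a replay does not depend on the size of the arm that produced its logs. This turns the estimation error into a martingale in $s$. Concentration of Hamming distance then takes us from realized to expected revenue.

\section{Related Works}

The closest work is \cite{yu}, from which we take the problem and the treatment effect. Budget-splitting is due to Liu, Mao, and Kang \cite{linkedin}, following the split quotas of \cite{basse}. Their unbiasedness theorem assumes that a proportionally reduced market has the same expected outcome per user as the full market. We make no such assumption. Liao and Kroer \cite{liao} and Liao et al.\ \cite{liao2} give asymptotic inference for budget-split tests in first-price pacing equilibria. Their markets are static, whereas ours have evolving budgets and users who react to past ads.

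Switchbacks are analyzed in \cite{bojinov} under finite carry-over and in \cite{huwager} under nonstationary geometric mixing. The latter attains the parametric rate in the horizon up to a logarithm, and our windows play the role of its burn-in periods. Theorem~\ref{thm:main} attains this rate in the horizon and in the number of users together. Farias et al.\ \cite{farias} reduce the bias from Markovian interference in stationary systems. Heymann \cite{heymann} studies replays of budgeted auctions for a given set of events, and observes numerically that subsampling can distort them.

Several of our ingredients are known. Random treatment fractions appear in two-stage designs \cite{hudgens}. The form of $\hat S^\pm$ is the randomized telescoping sum of McLeish \cite{mcleish} and Rhee and Glynn \cite{rhee}. Tracking a set that contains every possible state is the idea behind bounding chains \cite{huber}. Our lower bound for split designs uses two priors that are hard to distinguish, as in the estimation of nonsmooth functionals \cite{cailow}. To our knowledge, the replay that makes telescoping possible in a market with feedback is new, as are the resulting rates.

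\section{Discussions}

The bias of budget-splitting can be removed at a logarithmic cost in length, provided that the split is sometimes very uneven. We have not optimized constants or computation: the method runs up to $d+1$ replays per arm and epoch.

The length bound has limits that coverage does not share. Its constant is exponential in $\lambda L$, and $\lambda$ may grow with the number of advertisers. Assumption~\ref{as:scale} also requires that enough unspent budget expires, and it generally fails for bids that stop abruptly at a threshold. It is open whether the rate $\sqrt{dk}$ survives when only the feedback of pacing stabilizes the budgets, or when the publisher cannot evaluate the bidding policies. Users whose memory spans several periods are also outside our model.

\appendix

\section{Proofs}\label{sec:proof}

\subsection{Concentration inequalities}

\begin{theorem}[\cite{hoeffding,mcdiarmid}]\label{thm:conc}
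\leavevmode
\begin{enumerate}
\item[(i)] A sum of independent variables with ranges of lengths $r_j$ exceeds its mean by more than $x>0$ with probability at most $\exp(-2x^2/\sum_jr_j^2)$. The same bound holds for martingale differences with conditional ranges of lengths $r_j$, and for a sample drawn without replacement, with each $r_j$ the range of the population.
\item[(ii)] If $\xi$ has $n$ independent coordinates and $\P(\xi\in\mathcal A)\ge\beta$, then the Hamming distance from $\xi$ to $\mathcal A$ exceeds $\sqrt{2n\log(1/\beta)}$ with probability at most $\beta$.
\end{enumerate}
\end{theorem}

The next lemma combines \cite{bercu} with the method of mixtures \cite{pena}.

\begin{lemma}[Self-normalized bound]\label{le:self}
Let $(Y_j)$ be finitely many bounded martingale differences, and let $\Sigma=\sum_j(Y_j^2+\E[Y_j^2\mid\mathrm{past}])$. Then $\P(|\sum_jY_j|>\phi(\Sigma))\le\alpha'$.
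\end{lemma}

\begin{proof}
For all real $x$, we have $e^{x-x^2/2}\le1+x+x^2/2$. Conditioning term by term gives $\E\exp(\theta\sum_jY_j-\theta^2\Sigma/2)\le1$ for all real $\theta$. Averaging over $\theta\sim N(0,1/y)$ yields
\[
\E\bigg[\sqrt{\frac{y}{y+\Sigma}}\exp\frac{(\sum_jY_j)^2}{2(y+\Sigma)}\bigg]\le1.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{Properties of the replay}

Fix the treatment $v$, and let $R_b$ be the revenue of the full market in epoch $b$. An \emph{instant} $u$ is a position in the order of service, that is, a time and a user index. We write $u=0$ and $u=1$ for the start and end of a period.

The \emph{ideal replay} follows Definition~\ref{def:replay} without reading any log. Each live user generates her visits from her actual seed, and she is shown $a(x,\hat\omega)$ at each visit that does not retire her. The ideal replay is defined for all $1\le s\le d$. It depends only on the seeds and orders in the window, so it is independent of the sizes $(N_b)$.

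A \emph{path} on a window assigns a ledger $z_t(u)$ to every instant of every period, subject to two conditions. Its first ledger is $(0,\omega)$, with $\omega$ in the starting box of the replay. Also, $z_{t+1}(0)=(0,g_t(\omega'))$, where $\omega'$ is the budget part of $z_t(1)$. The ledgers of a full market or of an arm, read just before each instant, form a path.

A path \emph{induces} visits for each user: we run her on her actual seed, and serve a visit at instant $u$ with the budgets in $z_t(u)$. Let $F_{t,i}(u)$ be the sum of her resulting increments before $u$ in period $t$. This step function starts at zero, has at most $L$ jumps, and has norm at most $G$.

\begin{lemma}[Enclosure]\label{le:encl}
Suppose that a path satisfies, throughout the window of epoch $b$,
\begin{equation}\label{eq:close}
\Big\|z_t(u)-z_t(0)-\frac ds\sum_{i\in A_{t,s}}F_{t,i}(u)\Big\|\le e.
\end{equation}
Then the replay of the induced visits coincides with the ideal replay, and $\mathcal R_b(s,e)$ contains the revenue of the path in epoch $b$.
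\end{lemma}

\begin{proof}
Suppose that period $t$ opens with $\|z_t(0)-\hat z\|\le\rho_0$, where $\rho_0$ is the radius before the slack is added. This holds in the first period. We show by induction over the instants that $\|z_t(u)-\hat z\|\le\rho$, and that each live user has seen the same displays along the path as in the ideal replay.

Assume both statements before instant $u$. Then live users have made the same visits in both processes. At a visit that did not retire the user, the budgets of the path were in the box $D$. The displays therefore agreed, and the increments differed by at most $\chi(x,D)$. For a retired user, the increments from the retiring visit onward sum to at most $G$ in norm, and $G$ is the value of $\chi$ at that visit. By \eqref{eq:close},
\[
\|z_t(u)-\hat z\|\le\rho_0+e+\frac ds\sum\chi(x,D)=\rho,
\]
where the sum is over the visits processed before $u$. This completes the induction.

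At $u=1$, the recorded interval contains the revenue of the period. Step 3 of the replay then gives the opening condition for period $t+1$.
\end{proof}

\begin{lemma}[Sampling error]\label{le:samp}
For each $t$, fix a set $A_t$ of users and step functions $F_{t,i}$ as above. Suppose that each $A_{t,s}$, for $1\le s\le|A_t|$, is a uniformly random $s$-subset of $A_t$. With probability at least $1-\beta$, for all such $t$, $s$, and $u$,
\[
\Big\|\frac ds\sum_{i\in A_{t,s}}F_{t,i}(u)-\frac d{|A_t|}\sum_{i\in A_t}F_{t,i}(u)\Big\|\le e_s.
\]
\end{lemma}

\begin{proof}
Fix $t$, $s$, $u$, and a coordinate. Apply Theorem~\ref{thm:conc}(i) to the smaller of $A_{t,s}$ and $A_t\setminus A_{t,s}$. The sum over $A_{t,s}$ is then within $G\sqrt{2\ell\min(s,d-s)}$ of its mean, except with probability $2e^{-\ell}$. There are $k$ periods, at most $d$ sizes, at most $Ld$ jumps, and $m+1$ coordinates. The union bound gives $\beta$.
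\end{proof}

We apply these two lemmas twice.
\begin{itemize}
\item Condition on the seeds, let $A_t$ be all users, and take the path of the full market. We obtain an event $\mathcal E_1$ of probability at least $1-\beta$ on which this path satisfies \eqref{eq:close} with $e=e_s$ for every $s$. On $\mathcal E_1$, every ideal interval $I_{b,s}$ contains $R_b$.
\item Condition on the seeds, the sizes, and the membership $A_t$ of the arm in all periods. These determine the path of the arm, and the order within each $A_t$ remains uniform. We obtain an event $\mathcal E_2$ of probability at least $1-\beta$ on which every replay used in $\mathcal C$ equals its ideal version.
\end{itemize}
From now on, $\mathcal R_b$, $I_{b,s}$, $Q_{b,s}$, $\hat S^\pm$, $V$, and $H$ denote the ideal versions.

Define the quantiles
\[
\tau_b^+=\sup\{x:\P(R_b\ge x)\ge\beta\},\qquad\tau_b^-=\inf\{x:\P(R_b\le x)\ge\beta\}.
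\]
Then $0\le\tau_b^-\le\tau_b^+\le\Gamma_b$ and $\P(R_b>\tau_b^+)\le\beta\le\P(R_b\ge\tau_b^+)$. The symmetric inequalities hold for $\tau_b^-$.

\begin{lemma}[Enclosure of quantiles]\label{le:quant}
For each $b$, with probability at least $1-4\beta$, we have $[\tau_b^-,\tau_b^+]\subseteq Q_{b,s}$ for all $s$.
\end{lemma}

\begin{proof}
Let $\xi$ collect the seeds of the window, of which there are at most $2Md$. Write $R_b=f(\Omega,\xi)$, where $\Omega$ is the profile at the start of the window. Since $\Omega$ is independent of $\xi$, there is a fixed $\omega$ in the starting box of the replay for which
\[
\mathcal A=\{\xi':f(\omega,\xi')\ge\tau_b^+\}
\]
has probability at least $\beta$. By Theorem~\ref{thm:conc}(ii) and $\log(1/\beta)\le\ell$, except with probability $\beta$, some $\xi'\in\mathcal A$ differs from $\xi$ in at most $2\sqrt{Md\ell}$ seeds.

Fix such $\xi$ and $\xi'$. Let $z$ be the path of the full market with opening budgets $\omega$ and seeds $\xi'$. Let $F_{t,i}$ be induced by $z$ with the actual seeds $\xi$. A user whose seed is unchanged contributes exactly $F_{t,i}$ to $z$. For any other user, the two contributions differ by at most $2G$. Hence
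\[
\Big\|z_t(u)-z_t(0)-\sum_{i=1}^dF_{t,i}(u)\Big\|\le4G\sqrt{Md\ell}=e_*.
\]
The orders are independent of $\xi$. By Lemma~\ref{le:samp}, except with probability $\beta$, condition \eqref{eq:close} holds with $e=e_s+e_*$ for all $s\ge1$. By Lemma~\ref{le:encl}, each $Q_{b,s}$ then contains $f(\omega,\xi')\ge\tau_b^+$.

In the same way, except with probability $2\beta$, each $Q_{b,s}$ contains a number at most $\tau_b^-$. Since $Q_{b,s}$ is an interval, the lemma follows.
\end{proof}

\begin{lemma}[Length of a replay]\label{le:len}
Assume the conditions of Theorem~\ref{thm:main}(b), and let $C_0=e^{3\lambda L}/(1-\kappa)$. For every slack $e\ge\max(e_s,dG/s)$,
\[
\E\min(|\mathcal R_b(s,e)|,\Gamma_b)^2\le17C_0^2M_b^2e^2.
\]
Moreover, $\sum_b\E|I_{b,d}|\le3C_0G\sqrt k$.
\end{lemma}

\begin{proof}
We compare $\rho$ with a process $\tilde\rho$ driven by the full market. It has the same starting value as $\rho$. It increases by the slack at the start of a period and is multiplied by $\gamma$ at the end. At every visit of a user in $A_{t,s}$, it increases by $(d/s)\chi(X_{t,n},D(\Omega_{t,n},2\tilde\rho))$.

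On $\mathcal E_1$, the proof of Lemma~\ref{le:encl} shows that the replay processes a subset of these visits, and that $\Omega_{t,n}\in D(\hat\omega,\rho)$. Thus $D(\hat\omega,\rho)\subseteq D(\Omega_{t,n},2\rho)$. By induction and monotonicity of $\chi$, we have $\rho\le\tilde\rho$ on $\mathcal E_1$.

Condition on the orders. The value of $\tilde\rho$ before a visit is $\mathcal F_{t,n}$-measurable. Assumption~\ref{as:scale} extends to such radii by rational approximation from above. We also have $\chi^2\le G\chi$ and $\tilde\rho\ge dG/s$. So the value $\tilde\rho'$ after a visit from $A_{t,s}$ satisfies
\[
\E[\tilde\rho'^2\mid\mathcal F_{t,n}]\le\tilde\rho^2+\Big(2\tilde\rho\,\frac ds+\frac{d^2G}{s^2}\Big)\frac{2\lambda\tilde\rho}{d}\le\Big(1+\frac{6\lambda}s\Big)\tilde\rho^2.
\]
Within a period, $\tilde\rho^2(1+6\lambda/s)^{-j}$ is therefore a supermartingale, where $j\le Ls$ counts the visits from $A_{t,s}$ so far. The visits of one period thus multiply the $L^2$ norm of $\tilde\rho$ by at most $\exp(3\lambda L)$.

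Iterating, the $L^2$ norm of $\tilde\rho$ when the $n$th interval of the window is recorded is at most $C_0(\kappa^{n-1}\bar\Omega+e)$. For $b=1$, the first term is absent. For $b\ge2$, the periods of epoch $b$ have $n>M$, so $\kappa^{n-1}\bar\Omega\le G\le e$. Hence $|\mathcal R_b(s,e)|\mathbb I_{\mathcal E_1}$ has $L^2$ norm at most $4C_0M_be$. The complement of $\mathcal E_1$ contributes at most $\beta\Gamma_b^2\le M_b^2e^2$. This proves the first claim.

For $s=d$ and zero slack, we use $\E[\tilde\rho'\mid\mathcal F_{t,n}]\le(1+2\lambda/d)\tilde\rho$ instead. The same iteration bounds the mean of $\tilde\rho$ at each recording in epoch $b$ by $C_0G/\sqrt k$. Hence $\sum_b\E|I_{b,d}|\le2C_0G\sqrt k+\beta dGk\le3C_0G\sqrt k$.
\end{proof}

\subsection{Proof of main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Step 1: randomness of the sizes.} Since $W_{b,0}=1$, summation by parts gives
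\begin{equation}\label{eq:mart}
\hat S^\pm-\sum_bI^\pm_{b,d}=\sum_b\sum_{s=0}^{d-1}(W_{b,s+1}-W_{b,s})(I^\pm_{b,d}-I^\pm_{b,s}).
\end{equation}
Condition on the seeds and orders, which fixes all the intervals. Split the epochs into three classes modulo $3$. The variable $Z_b$ depends only on $J_{b-1},J_b,U_{b-1},U_b,U_{b+1}$, so the $Z_b$ within a class are independent.

For each $b$, the sequence $(W_{b,s})_s$ is a martingale. Its increment $W_{b,s+1}-W_{b,s}$ has conditional variance $W_{b,s}^2(P_s/P_{s+1}-1)$. Within a class, the terms of \eqref{eq:mart} in lexicographic order are therefore martingale differences. Nestedness gives $|I^\pm_{b,d}-I^\pm_{b,s}|\le|I_{b,s}|$, so the quantity $\Sigma$ in Lemma~\ref{le:self} is at most $V$. The function $\phi$ is increasing. With three classes and two signs, we obtain, except with probability $6\alpha'$,
\begin{equation}\label{eq:step1}
\Big|\hat S^\pm-\sum_bI^\pm_{b,d}\Big|\le3\phi(V).
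\end{equation}

\emph{Step 2: randomness of the users.} Let $T_b$ be the projection of $I^+_{b,d}$ onto $[\tau_b^-,\tau_b^+]$. On $\mathcal E_1\cap\{R_b\le\tau_b^+\}$, we have $R_b\le T_b$. Hence
\[
\E S^v\le\sum_b(\E T_b+2\beta\Gamma_b)\le\sum_b\E T_b+G.
\]
Epochs of the same parity have disjoint windows, so the corresponding $T_b$ are independent. Apply Theorem~\ref{thm:conc}(i) to each parity, and add the two bounds using the Cauchy--Schwarz inequality. Except with probability $2\alpha'$,
\[
\sum_b\E T_b\le\sum_bT_b+\Big(\log(1/\alpha')\sum_b(\tau_b^+-\tau_b^-)^2\Big)^{1/2}.
\]

\emph{Step 3: conclusion.} Let $\mathcal E$ be the event that $\mathcal E_1$ and $\mathcal E_2$ occur, that the conclusion of Lemma~\ref{le:quant} holds for all $b$, and that $R_b\in[\tau_b^-,\tau_b^+]$ for all $b$. Its complement has probability at most $(2+6K)\beta\le8k\beta$.

On $\mathcal E$, we have $I^+_{b,d}\ge R_b\ge\tau_b^-$, so $T_b\le I^+_{b,d}$. We also have $\sum_b(\tau_b^+-\tau_b^-)^2\le H$. Step 2 and \eqref{eq:step1} now give $\E S^v\le\hat S^++\epsilon$. Projecting $I^-_{b,d}$ instead gives $\E S^v\ge\hat S^--\epsilon$, at the cost of another $2\alpha'$.

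On $\mathcal E_2$, the ideal statistics equal the computed ones. The same argument applies to the $w$-arm. The total probability of failure is at most $2(8k\beta+10\alpha')\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Below, $C$ denotes constants that depend only on $C_0$. By \eqref{eq:P}, we have $1/P_s=4/p_s-12/(1+3p_s)$. Therefore
\[
\frac1{P_{s+1}}-\frac1{P_s}\le\frac{4(d+1)}{(d-s)(d+1-s)}.
\]
Since $\min(s,d-s)\le2s(d-s)/d$, we have $e_s^2\le4\ell G^2d(d-s)/s$. So, for $1\le s<d$,
\[
e_s^2\Big(\frac1{P_{s+1}}-\frac1{P_s}\Big)\le16\ell G^2d\Big(\frac1s+\frac1{d+1-s}\Big).
\]
For $s=0$, we have $\Gamma_b^2(1/P_1-1)\le4dG^2M_b^2$.

The ideal intervals are independent of the sizes, and $|I_{b,s}|\le\min(|\mathcal R_b(s,e_s)|,\Gamma_b)$. For $1\le s<d$, we have $e_s\ge dG/s$, so Lemma~\ref{le:len} applies. Using $\sum_bM_b^2\le kM$ and $1+\log d\le\ell$, we obtain
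\[
\E V=2\sum_b\sum_{s=0}^{d-1}\E|I_{b,s}|^2\Big(\frac1{P_{s+1}}-\frac1{P_s}\Big)\le CG^2dkM\ell^2.
\]
Next, $\P(Z_b=s)\le2/(d+1)$, and $e_s+e_*\ge dG/s$ for $1\le s\le d$. The same lemma gives
\[
\E H\le\sum_b\frac{2}{d+1}\Big(\Gamma_b^2+34C_0^2M_b^2\sum_{s=1}^d(e_s^2+e_*^2)\Big)\le CG^2dkM\ell(M+\ell).
\]
The function $\phi$ is concave and increasing on $[0,\infty)$, so
\[
\E\phi(V)\le\phi(\E V)\le CG\ell\sqrt{dkM\log(\ell/\alpha)}.
\]
Each of the six martingales in Step 1 has second moment at most $\E V$. By \eqref{eq:mart} and Lemma~\ref{le:len},
\[
\E|\hat S^+-\hat S^-|\le3C_0G\sqrt k+6\sqrt{\E V}.
\]

When $\mathcal E_2$ occurs for both arms, $|\mathcal C|$ is at most the sum of $|\hat S^+-\hat S^-|+2\epsilon$ over the arms. The remaining event has probability at most $2\beta$, and it contributes at most $4\beta dGk\le G$ to $\E|\mathcal C|$. Adding these bounds proves the claim.
\end{proof}

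\subsection{Proof of lower bounds}

In all the markets below, budgets are reset to $Bd$ every period, and users ignore the displays. A user may make a morning visit. On it, advertiser 1 bids $B$ and advertiser 2 bids $B/4$, so advertiser 1 pays $B/4$. These visits have zero ambiguity.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Nobody visits under $w$. Under $v$, morning visits occur independently. Their probability is $1/2$ in one market and $1/2+1/(4\sqrt{dk})$ in another. The two effects differ by $B\sqrt{dk}/16$.

The Kullback--Leibler divergence of the second array of visits from the first is at most $1/4$. By Pinsker's inequality, the two laws of the data are within $0.36$ in total variation. In the first market, $\mathcal C'$ thus contains both effects with probability at least $0.44$. Its expected length is at least $B\sqrt{dk}/40$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
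Draw a market at random as follows. For each period and treatment, an independent fair bit decides whether all users or no users make a morning visit. A switchback sees only one bit per period. Given the data, $\Delta$ is therefore a constant plus $Bd/4$ times a $\mathrm{Binomial}(k,1/2)$ variable.

The largest atom of this law has mass $\pi_k\le\min(1/2,k^{-1/2})$, and $\mathcal C'$ contains at most $1+4|\mathcal C'|/(Bd)$ atoms. Hence $9/10\le\pi_k(1+4\E|\mathcal C'|/(Bd))$, which gives $\E|\mathcal C'|\ge Bd\sqrt k/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\theta=\sqrt{8\log(80k)/(\delta d)}$, and define
\[
\psi(\mu)=\begin{cases}\sin(\theta(\mu-d/2))&\text{if }\theta\le\pi/2,\\ \cos(\pi\mu)&\text{otherwise.}\end{cases}
\]
In both cases, $\psi$ is $2\theta$-Lipschitz.

\emph{The markets.} A market is indexed by vectors $x_1,\dots,x_k\in\{0,1\}^d$. Nobody visits under $w$. Under $v$, user $i$ makes a morning visit in period $t$ if and only if $x_{t,i}=1$, and every user makes an evening visit. In the evening, advertiser 2 bids $B$, and advertiser 1 bids
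\[
\frac{3B}4-\frac B{4d}\Big(\mu-\frac{\psi(\mu)}{2\theta}\Big).
\]
Here $\mu$ is $4/B$ times the spending of advertiser 1 in the period, clipped to $[0,d]$. This bid is nondecreasing and $(2/d)$-Lipschitz in the remaining budget. It lies in $(B/4,B)$ because $\theta d>5$. So advertiser 2 always wins and pays this bid, and Assumption~\ref{as:scale} holds with $\lambda=4$.

Let $\mu_t=\sum_ix_{t,i}$. Adding morning and evening revenue gives
\[
\Delta=\Delta_0+\frac B{8\theta}\sum_{t=1}^k\psi(\mu_t),\qquad\Delta_0=\frac{3Bdk}4.
\]

\emph{Two priors.} Let $x$ be uniform on $\{0,1\}^d$, and write $\Psi=\psi(\sum_ix_i)$. The law of $\Psi$ is symmetric, and $|\Psi|\le1$. Its second moment is $(1-\cos^d\theta)/2$ in the first case and $1$ in the second. Since $\cos z\le e^{-z^2/2}$ on $[0,\pi/2]$, we have $\E\Psi^2\ge1/4$.

Let $\nu_+$ and $\nu_-$ have densities $2\max(\pm\Psi,0)/\E|\Psi|$ with respect to the uniform law. Then $\Psi<0$ under $\nu_-$, and
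\[
\E_{\nu_+}\Psi=\E\Psi^2/\E|\Psi|\ge(\E\Psi^2)^{1/2}\ge1/2.
\]
Let $A$ be a set that omits at least $\delta d$ users. In the first case, averaging over the omitted bits gives
\[
|\E[\Psi\mid x_A]|\le\cos(\theta/2)^{\delta d}\le e^{-\delta d\theta^2/8}=\frac1{80k}.
\]
In the second case, this conditional expectation is zero. The two densities differ by $2\Psi/\E|\Psi|$, and $\E|\Psi|\ge1/4$. So the laws of $x_A$ under $\nu_+$ and $\nu_-$ are within $1/(20k)$ in total variation.

\emph{Conclusion.} Draw the $x_t$ independently, either all from $\nu_-$ or all from $\nu_+$. In period $t$, the experiment learns only the bits of the users who receive $v$. We couple the two runs period by period, until an assignment gives $w$ to fewer than $\delta d$ users. Up to that point, they agree except with probability $1/20$.

Under $\nu_-$, with probability at least $17/20$, no such assignment occurs and $\mathcal C'$ contains a point below $\Delta_0$. Under $\nu_+$, this event has probability at least $4/5$. So under $\nu_+$, with probability at least $7/10$, the interval contains both $\Delta$ and a point below $\Delta_0$. Since $\sum_t\psi(\mu_t)$ is at most $k$ and has mean at least $k/2$,
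\[
\E|\mathcal C'|\ge\frac B{8\theta}\Big(\frac k2-\frac{3k}{10}\Big)=\frac{Bk}{40\theta}\ge\frac{Bk}{120}\sqrt{\frac{\delta d}{\log(80k)}}.\qedhere
\]
\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{pr:fixed}]
Take $A_{t,s}$ to be the whole arm in every period. The path of the arm satisfies \eqref{eq:close} with zero error, so its replay is ideal. The proofs of Lemmas~\ref{le:samp}--\ref{le:len} use only that each $A_{t,s}$ is uniform and that these sets are independent of the seeds. They therefore apply to this size $s$.

Except with probability $8K\beta\le\alpha$, the intervals $Q$ of both arms contain their quantile intervals. Moreover, $\E R_b\in[\tau_b^--\beta\Gamma_b,\tau_b^++\beta\Gamma_b]$, and $2\beta dGk\le G$. This proves coverage. By Lemma~\ref{le:len}, the expected length is at most $2G+\sqrt{17}\,C_0k(e_s+e_{d-s}+2e_*)$. The claim follows from $e_s^2\le2\ell G^2d^2/s$.
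\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:erg}]
Let $Y_b=W^v_{b,d}O^v_b$, which lies in $[0,4(d+1)dGM]$. Let $\mathcal H_b$ be generated by the seeds and orders through epoch $b$, by $J_0,\dots,J_b$, and by $U_0,\dots,U_{b+1}$. Take $\mathcal H_b$ to be trivial for $b\le0$. Then $Y_b$ is $\mathcal H_b$-measurable, and $Z_b$ is independent of $\mathcal H_{b-3}$.

On $\{Z_b=d\}$, the arm is a full market throughout the window. Conditioning first on the entire design and on the seeds before the window gives $|\E[Y_b\mid\mathcal H_{b-3}]-\E R_b|\le\eta_M$. We apply Theorem~\ref{thm:conc}(i) to both tails of each class modulo $3$ in each arm, at level $\alpha/12$ per tail. Adding the six deviations gives the bound, since $24/\sqrt2<17$.
\end{proof}

\end{document}
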